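# Sharp Convergence of Warm-Started Robust Q-Learning under Adaptive Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned prediction of the optimal action-value function is meant to shorten robust Q-learning, but the rates used to justify this are loose and assume a fixed behavior policy. We determine, up to logarithmic factors, the worst-case sample complexity of constant-step robust Q-learning under $R$-contamination when the behavior may depend on the entire history, as epsilon-greedy exploration does. It is
$$t_{\rm ret}H^3h/\varepsilon^2+(H/h)\,t_{\rm hit},$$
where $H=1/(1-\gamma)$, $h=1/(1-\gamma(1-R))$, and $t_{\rm ret}$, $t_{\rm hit}$ are the worst return and hitting times that the exploration scheme permits. For ordinary Q-learning the hitting time therefore carries no horizon factor, which was previously known only for a fixed behavior policy. The size of the prediction error enters logarithmically, but its sign and location can matter much more. In mazes, adding a conformal quantile to the prediction removes the factor $H/h$. For $R=0$, only the hitting times of mispredicted states count. We also obtain a certified stopping rule that needs no knowledge of the kernel.

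## I. Introduction

Robust Q-learning is slow in large environments, and an accurate initial table ought to help. Banerjee and Tsukamoto [1] obtain such a table from a transformer and bound its error by a conformal quantile $q$. They insert $q$ into the guarantee of Wang and Zou [2], which requires
$$\tilde O\Big(\frac{H^5}{\mu_{\min}\varepsilon^2}+\frac{H\,t_{\rm mix}}{\mu_{\min}}\Big)\tag{1}$$
samples from a fixed behavior policy with mixing time $t_{\rm mix}$ and smallest visitation frequency $\mu_{\min}$. They observe much faster convergence than this guarantee predicts. This leaves open how fast the algorithm really forgets its initialization, and which properties of a prediction speed it up.

Two features make the question difficult. First, a warm-started agent normally acts on its current table, so its state–action process is not a time-homogeneous Markov chain. Second, the robust update contains a minimum over all states, which couples distant parts of the table. Our contributions are as follows.

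1. For every history-dependent behavior within a given exploration scheme, robust Q-learning reaches accuracy $\varepsilon$ in
$$\tilde O\big(t_{\rm ret}H^3h/\varepsilon^2+\kappa\,t_{\rm hit}\big),\qquad \kappa=H/h=1+\gamma RH,\tag{2}$$
steps (Theorem 1). The proof rests on a tree-like property of controlled hitting times.
2. Both terms of (2) are necessary for this algorithm, including their dependence on $R$ (Theorems 3 and 4).
3. We identify two ways in which a warm start gains more than a logarithm (Theorem 2), and we give an observable stopping rule that achieves (2) (Corollary 1).

*Related work.* Early finite-time bounds multiply a covering time by powers of $H$ and $1/\varepsilon$ [3], [4]. For $R=0$ and a fixed behavior policy, Li et al. proved (1) in [5] and the sharp exponent $H^4$ in [6]. The closest work is that of Peng [7], who retains $H^4$ with an additive hitting-time transient for zero-initialized Q-learning on a Markov trajectory. We do not claim that case as new. His companion analysis of TD learning [8] uses a time-reversal identity for hitting times, which is unavailable under adaptive behavior.

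For time-varying behavior, Nanda and Chen [9] obtain an $H^5$ bound for smoothed softmax policies and leave epsilon-greedy open. Smoothed policies are also treated in [10], and Q-learning with target updates in [11]. Jiao and Li [12] design a robust Q-learning algorithm whose guarantee depends on $t_{\rm mix}$ and $\mu_{\min}$. Predictions have been used to reduce regret [13], and stopping rules have been studied with a generative model [14].

We borrow Matthews' covering argument [15], the backward tracing of dependencies (compare [8], [16]), the separation of filtered noise from a monotone recursion [17], [18], the total-variance idea [19], and monotone sandwiching [20]. Theorem 3 exploits the overestimation mechanism identified in [6].

## II. Preliminaries

### A. $R$-Contamination and Robust Q-Learning

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, with rewards $r:\mathcal X\to[0,1]$, nominal kernel $P$, discount $\gamma\in[0,1)$ and contamination level $R\in[0,1]$. Put
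$$\beta=\gamma(1-R),\qquad H=\frac1{1-\gamma},\qquad h=\frac1{1-\beta},\qquad\kappa=\frac Hh .$$
For a table $Q$, write $V_Q(s)=\max_aQ(s,a)$. The robust Bellman operator is
$$\mathcal TQ=r+\beta PV_Q+\gamma R\min_sV_Q(s).$$
Its fixed point is $Q^*$, and $V^*=V_{Q^*}$. The span of $V^*$ is at most $1+\beta\operatorname{span}(V^*)$, hence at most $h$.

At time $t$, robust Q-learning [2] changes only the entry $X_t=(S_t,A_t)$:
$$Q_{t+1}(X_t)=(1-\alpha)Q_t(X_t)+\alpha\big[r(X_t)+\beta V_t(S_{t+1})+\gamma R\min_sV_t(s)\big],\tag{3}$$
where $V_t=V_{Q_t}$. On a common trajectory, (3) preserves the entrywise order of tables.

We write $\Delta_t=Q_t-Q^*$ and use $\|\cdot\|$ for the sup norm. Fix a horizon $T$ and $\delta\in(0,1)$, and let $\Lambda=\log(4|\mathcal X|T/\delta)$. The letters $c,C$ denote positive universal constants.

### B. Adaptive Exploration

An *exploration scheme* assigns to each state a nonempty convex set $\Pi(s)$ of action distributions. A behavior rule is *admissible* if the law of $A_t$, given the whole past, always lies in $\Pi(S_t)$. Given the past and $A_t$, the next state has law $P(\cdot|X_t)$. Admissible rules can be switched at stopping times, and the continuation of an admissible rule is admissible.

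Taking suprema over admissible rules, define
$$d(s,y)=\sup\mathbb E[\min\{t\ge0:S_t=y\}\mid S_0=s],\qquad \ell(y)=\max_sd(s,y),$$
$$t_{\rm hit}=\max_y\ell(y),\qquad t_{\rm ret}=\max_x\,\sup\mathbb E[\min\{t\ge1:X_t=x\}\mid X_0=x].$$
We assume that both times are finite and that the data come from an admissible rule.

If each $\Pi(s)$ is a single distribution, Kac's formula gives $t_{\rm ret}=1/\mu_{\min}$, and $t_{\rm hit}=O(t_{\rm mix}/\mu_{\min})$. Thus (2) improves on (1). Epsilon-greedy exploration is admissible for $\Pi(s)=\{\pi:\min_a\pi(a)\ge p_0\}$, and both times are then finite in every communicating MDP. The ratio $t_{\rm hit}/t_{\rm ret}$ can be arbitrarily large, for example when the environment has a rarely switching mode that the agent cannot control.

### C. Conformal Prediction and Concentration

Let $Q_\theta$ be a trained predictor. Suppose its errors $\|Q_\theta-Q^*\|$ on $N$ calibration tasks and on a new task are exchangeable. Let $q$ be the $\lceil(1-\delta_0)(N+1)\rceil$-th smallest calibration error, where $\delta_0\ge1/(N+1)$. Then on the new task [21], [1],
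$$\mathbb P(\|Q_\theta-Q^*\|\le q)\ge1-\delta_0.\tag{4}$$

We also use Freedman's inequality [22]. A sum of martingale differences bounded by $M$, with total conditional variance at most $v$, has absolute value at most $\sqrt{2vu}+Mu$ with probability at least $1-2e^{-u}$.

## III. Methods

### A. Geometry of Controlled Hitting Times

Part (iii) of the first lemma is the tree-like property. If two states are both reached quickly from $z$, then one of them is reached quickly from the other.

**Lemma 1 (Hitting-Time Inequalities).** *Let $x=(s,a)$ and let $y,y',z$ be states.*

*(i) $d(s,y)\le d(s,z)+d(z,y)$.*

*(ii) $\sum_yP(y|x)\,d(y,s)\le t_{\rm ret}$. From state $s$, the expected wait until $x$ is played is at most $t_{\rm ret}$.*

*(iii) $\min\{d(y,y'),d(y',y)\}\le d(z,y)+d(z,y')$.*

*(iv) If $P(E|x)=p>0$, then $d(s,y)\le 2t_{\rm ret}/p+\max_{y'\in E}d(y',y)$.*

*Proof.* (i) Wait for $z$ and then for $y$.

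(ii) Let $u$ be the worst expected wait for $x$ from $s$. After playing $x$, follow a nearly slowest rule for reaching $s$, and then a nearly slowest rule for playing $x$. This gives $1+\sum_yP(y|x)d(y,s)+u\le t_{\rm ret}$.

(iii) Assume $y\ne y'$. Run any admissible rule from $z$ until it reaches $\{y,y'\}$, and let $p$ be the probability that it reaches $y$ first. Then switch to a nearly slowest rule for reaching the other state. This gives $d(z,y')\ge p\,d(y,y')$ and $d(z,y)\ge(1-p)\,d(y',y)$. Add the two inequalities.

(iv) Let $t_1<t_2<\cdots$ be the times at which $x$ is played, and let $J$ index the first play whose successor lies in $E$. The event $\{J\ge j\}$ is determined at time $t_j$, and $\mathbb EJ=1/p$. Hence
$$\mathbb Et_{J+1}=\mathbb Et_1+\sum_j\mathbb E[(t_{j+1}-t_j)1_{J\ge j}]\le t_{\rm ret}+t_{\rm ret}/p.$$
The set $E$ is reached by time $t_{J+1}$. From there, wait for $y$. ∎

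A table entry depends on earlier entries through paths of the following kind. A *dependency path* is an adapted sequence of pairs $x_k=(y_k,a_k)$, $1\le k\le K$. At each index $k$, conditionally on its past, the path

- stops with probability $1-\gamma$;
- makes a *nominal move* to $y_{k+1}\sim P(\cdot|x_k)$ with probability $\beta$;
- *restarts* with probability $\gamma R$.

The actions and restart states may be chosen in any adapted way. Define
$$N_\rho(s)=\{y:d(s,y)\le\rho,\ d(y,s)\le\rho\}.$$
A *$\rho$-segment* is a consecutive block of the path whose states lie in $N_\rho(s)$, where $s$ is the block's first state. Let $W$ be the sum of $d(y_{k+1},y_k)$ over the nominal moves.

For $\eta\in(0,1/2]$, set
$$L=\log(8/\eta),\qquad D=8Ht_{\rm ret}/\eta,\qquad\rho_0=2Ht_{\rm ret}+2D,\qquad\rho=2HL\rho_0 .\tag{5}$$
Note that $\rho\le36H^2Lt_{\rm ret}/\eta$, which does not involve $t_{\rm hit}$.

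**Lemma 2 (Few Segments).** *With probability at least $1-\eta/2$, a dependency path has $K\le2HL$ and $W\le D$, and splits into at most $C\kappa L\log(8|\mathcal S|/\eta)$ $\rho$-segments.*

*If each $P(\cdot|x)$ has at most $b$ support points and all restarts go to one state $s^\circ$, the same holds with at most two $b\rho$-segments.*

*Proof.* A geometric variable with mean $M$ exceeds $2ML$ with probability at most $e^{-L}=\eta/8$. The length $K$ is geometric with mean $H$. Restarts divide the path into *stretches*, whose number is geometric with mean $(1-\beta)/(1-\gamma)=\kappa$. By Lemma 1(ii), $\mathbb EW\le Ht_{\rm ret}$. So, outside an event of probability $3\eta/8$, we have $K\le2HL$, $W\le D$, and at most $2\kappa L$ stretches.

Call a nominal move from $s$ to $y$ *long* if $d(s,y)>\rho_0$. For $x=(s,a)$ and any state $z$, we claim that
$$E=\{y:d(s,y)>\rho_0,\ d(z,y)\le D\}\quad\text{satisfies}\quad P(E|x)\le2/H.\tag{6}$$
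Suppose $p=P(E|x)>0$. Draw $y,y'$ independently from $P(\cdot|x)$ conditioned on $E$. By Lemma 1(iii) and symmetry, $d(y',y)\le2D$ with probability at least $1/2$. Hence some $y\in E$ satisfies $P(\{y':d(y',y)\le2D\}\,|\,x)\ge p/2$. Lemma 1(iv) now gives
$$\rho_0<d(s,y)\le4t_{\rm ret}/p+2D,$$
which proves (6).

Let $n_z$ count the long moves that land in $\{y:d(z,y)\le D\}$. By (6), at each index such a move is at most twice as likely as stopping. Therefore $\mathbb P(n_z\ge j)\le(2/3)^j$. A union bound gives $\max_zn_z\le3\log(8|\mathcal S|/\eta)$ outside an event of probability $\eta/8$.

Let $z$ be the last state of a stretch. Every state $y$ of that stretch has $d(z,y)\le W\le D$, so $n_z$ counts all its long moves. Cutting the path at restarts and long moves thus produces the claimed number of blocks. In a block starting at $s$, every state $y$ has $d(s,y)\le K\rho_0\le\rho$ and $d(y,s)\le W\le\rho$.

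For the second statement, the expected number of nominal moves with $P(y|x)<\eta/(8bH)$ is at most $\eta/8$. Every other nominal move has $d(s,y)\le16bHt_{\rm ret}/\eta\le b\rho_0$, by Lemma 1(iv) with $E=\{y\}$. If only such moves occur, the first stretch lies in $N_{b\rho}(y_1)$ and all later stretches lie in $N_{b\rho}(s^\circ)$. ∎

The next lemma concerns the observed trajectory. It shows that covering a neighborhood many times costs only one hitting time, up to a logarithm. Fix any $\rho\ge t_{\rm ret}$ and put $n=\lceil\rho/t_{\rm ret}\rceil$. An *$s$-round* is a time interval in which every pair of $N_\rho(s)\times\mathcal A$ is played at least $n$ times.

**Lemma 3 (Repeated Local Covering).** *With probability at least $1-\delta/2$, for all $s$ and $j\ge1$, every subinterval of $[0,T)$ of length at least $C\Lambda(\ell(s)+j\Lambda\rho)$ contains $j$ disjoint $s$-rounds.*

*Proof.* Put $\mathcal C=N_\rho(s)\times\mathcal A$. Suppose $(y,a)\in\mathcal C$ has just been played, and let $(y',a')\in\mathcal C$. The expected time until $n$ further plays of $(y',a')$ is at most
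$$t_{\rm ret}+2\rho+nt_{\rm ret}\le5\rho.$$
The three terms account for returning to $y$, reaching $y'$, and waiting for the $n$ plays.

Following Matthews [15], order $\mathcal C$ uniformly at random, independently of the trajectory. Let $T_i$ be the time at which each of the first $i$ pairs has received $n$ further plays, with $T_0$ the current time. The event $\{T_i>T_{i-1}\}$ has probability $1/i$. It is determined at time $T_{i-1}$, when a pair of $\mathcal C$ has just been played. Hence a round takes expected time at most $5\rho(1+\log|\mathcal X|)$, and it ends with a play in $\mathcal C$.

From any history, reaching $s$ and completing $j$ rounds therefore takes expected time at most $M=\ell(s)+5j\rho(1+\log|\mathcal X|)$. Each block of $\lceil2M\rceil+1$ steps contains $j$ disjoint rounds with conditional probability at least $1/2$. So $k$ consecutive blocks all fail with probability at most $2^{-k}$. Take $k=\lceil C\Lambda\rceil$ and a union bound over $s$, over $j\le T$, and over starting times. ∎

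### B. Forgetting the Initial Table

Let $\mathcal MU=\beta PV_U+\gamma R\max_sV_U(s)$. The influence of the table at time $t_0$ will be controlled by
$$U_{t+1}(X_t)=(1-\alpha)U_t(X_t)+\alpha\,\mathcal MU_t(X_t),\qquad t\ge t_0,\tag{7}$$
with the other entries unchanged. The *anchored* version of (7) replaces $\max_sV_U(s)$ by $V_U(s^\circ)$ for a fixed state $s^\circ$. Both recursions are monotone, positively homogeneous and subadditive, and neither increases $\|U_t\|$. For $B\subseteq\mathcal S$, put $t_B=\max_{y\in B}\ell(y)$, with $t_\emptyset=0$.

**Lemma 4 (Forgetting).** *Let $\alpha\in(0,1]$ and $\eta\in(0,1/2]$. Each statement below holds with probability at least $1-\delta/2$, simultaneously for $0\le t_0\le t\le T$.*

*(a) If $U_{t_0}\equiv1$, then $U_t\le\eta$ whenever*
$$t-t_0\ge C\Lambda^2L^2\big[\kappa t_{\rm hit}+t_{\rm ret}(H/\alpha+H^3/\eta)\big].\tag{8}$$

*(b) If each $P(\cdot|x)$ has at most $b$ support points, then (a) holds for all anchored recursions, with $\kappa$ replaced by $1$ and $H^3$ by $bH^3$.*

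*(c) If $R=0$ and instead $U_{t_0}=1_{B\times\mathcal A}$, then (a) holds with $t_{\rm hit}$ replaced by $t_B$.*

*Proof.* Fix a trajectory satisfying Lemma 3, with $\rho$ from (5). All randomness below belongs to an auxiliary particle.

The particle starts at a pair $x$ and scans the times $u=t-1,\dots,t_0$. Whenever $X_u$ equals its current pair, it tosses a coin with heads probability $\alpha$. On heads it takes one step of a dependency path. The new action, and the restart state if one is needed, are chosen to maximize $U_u$. The particle *survives* if it has not stopped after scanning $t_0$. Induction on (7) gives
$$U_t(x)=\mathbb E\big[U_{t_0}(\text{final pair});\ \text{survival}\big].$$

If the particle survives, let it continue tossing coins and moving, with arbitrary choices, until it stops. This produces a complete dependency path. The total number $G$ of tosses is geometric with mean $H/\alpha$. With probability at least $1-\eta$, the conclusions of Lemma 2 hold and $G\le2HL/\alpha$. We show that survival is impossible on this event.

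Suppose the particle survives. The sets $I_k$ of times scanned while it sits at $x_k$ are consecutive intervals, possibly empty, that partition $[t_0,t)$. Consider a segment with first state $s$, index set $J$, and $G_J$ tosses.

An $s$-round contained in a single $I_k$, $k\in J$, includes $n$ plays of $x_k$ and so uses $n$ tosses. At most $|J|-1$ disjoint rounds cross boundaries between these intervals. Hence $\bigcup_{k\in J}I_k$ contains fewer than $\lfloor G_J/n\rfloor+|J|$ disjoint $s$-rounds. By Lemma 3 and $\rho/n\le t_{\rm ret}$, its length is at most
$$C\Lambda\big[\ell(s)+\Lambda(G_Jt_{\rm ret}+|J|\rho)\big].\tag{9}$$
There are at most $C\kappa\Lambda L^2$ segments. Summing (9) with $G\le2HL/\alpha$ and $K\le2HL$ contradicts (8) when its constant is large enough. This proves (a).

For (b), the particle always restarts at $s^\circ$. Use the second statement of Lemma 2, and Lemma 3 with radius $b\rho$.

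For (c), only survival at a state $z\in B$ contributes. There are no restarts, so every earlier state $s$ of the path has $d(z,s)\le W\le\rho$. Thus $\ell(s)\le t_B+\rho$ in (9), and the extra $\rho$ is absorbed by the last term. ∎

### C. Convergence under Adaptive Exploration

It remains to control the sampling noise. Let $\sigma(x)^2$ be the variance of $V^*$ under $P(\cdot|x)$.

**Lemma 5 (Variance Barrier).** *Let $0<\lambda\le1/(2\sqrt h)$, $\zeta_0\ge0$ and $\zeta=\lambda\sigma+\zeta_0$. There is a table $\psi$ with $\zeta\le\psi\le H(6\lambda\sqrt h+\zeta_0)$ such that*
$$\mathcal T(Q^*+\psi)\le Q^*+\psi-\zeta,\qquad\mathcal T(Q^*-\psi)\ge Q^*-\psi+\zeta .$$

*Proof.* Let $f=V^*-\min V^*\in[0,h]$, $w=h^2-f^2$, and $g(x)=V^*(s)-Q^*(x)\ge0$ for $x=(s,a)$. The Bellman equation gives
$$f(s)-Pf(x)\le f(s)-\beta Pf(x)=g(x)+r(x)-(1-\gamma)\min V^*\le1+g(x).$$
Consequently
$$\sigma^2=Pf^2-(Pf)^2\le w(s)-Pw+2h(1+g).$$
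Since $\lambda\sigma\le\lambda\sigma^2/\sqrt h+\lambda\sqrt h/4$ and $2\lambda\sqrt h\le1$,
$$\lambda\sigma\le\frac{\lambda}{\sqrt h}\big(w(s)-Pw\big)+g+\frac94\lambda\sqrt h .\tag{10}$$

Define
$$\phi=\frac{\lambda}{\sqrt h}\,w+H(4\lambda\sqrt h+\zeta_0),\qquad\psi=\zeta+\beta P\phi+\gamma R\max\phi .$$
The bounds on $\psi$ follow from $\sigma\le h\le H$, $0\le w\le h^2$ and $1+\gamma H=H$. By (10) and $\gamma R\le1/h$, we have $\psi(x)\le\phi(s)+g(x)$.

It follows that $V_{Q^*+\psi}\le V^*+\phi$. Evaluating at an optimal action, where $g=0$, gives $V_{Q^*-\psi}\ge V^*-\phi$. Substituting these bounds into $\mathcal T$ proves the claim. ∎

For the rest of this section, fix $\varepsilon\in(0,\sqrt h]$ and take
$$\alpha=\frac{c_0\,\varepsilon^2}{H^2h\Lambda},\tag{11}$$
where $c_0$ is a sufficiently small universal constant.

**Lemma 6 (Comparison).** *For any $Q_0$, the following holds with probability at least $1-\delta/2$. Let $t_0\le t\le T$ and $e=\max\{\|\Delta_{t_0}\|,\varepsilon/2\}$. Every solution of (7) with $U_{t_0}\ge|\Delta_{t_0}|$ satisfies*
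$$|\Delta_t|\le U_t+\frac{\varepsilon}{16}+\frac{\varepsilon e}{112\sqrt h}\le U_t+\frac e4 .\tag{12}$$
*The upper bound on $\Delta_t$ also holds for the anchored recursion, with a suitable $s^\circ$.*

*Proof.* Put $\lambda=\varepsilon/(112H\sqrt h)$, so that $\sqrt{\alpha\Lambda}=112\sqrt{c_0}\,\lambda$. Fix $t_0$ and condition on the history up to that time. Define the martingale differences
$$\xi_t=\beta\big(V_t(S_{t+1})-PV_t(X_t)\big)1\{\|\Delta_t\|\le2e\}.$$
They are bounded by $h+4e$ and have conditional standard deviation at most $\sigma(X_t)+2e$. Let $Z_{t_0}=0$ and $Z_{t+1}(X_t)=(1-\alpha)Z_t(X_t)+\alpha\xi_t$, with the other entries unchanged.

After $N$ plays of $x$, at times $t_1,\dots,t_N$, we have $Z(x)=\sum_{i\le N}\alpha(1-\alpha)^{N-i}\xi_{t_i}$. For fixed $N$ the weights are deterministic, and their squares sum to at most $\alpha$. Freedman's inequality and a union bound over $x,N,t_0$ give
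$$|Z_t|\le C\sqrt{\alpha\Lambda}\,(\sigma+2e)+C\alpha\Lambda(h+4e)\le\zeta:=\lambda\sigma+\lambda(\sqrt h+e).$$
Take $\psi$ from Lemma 5. Then
$$\psi\le H\lambda(7\sqrt h+e)=\frac{\varepsilon}{16}+\frac{\varepsilon e}{112\sqrt h}\le \frac e4.$$

We prove by induction that
$$|\Delta_t-Z_t|\le\psi-\zeta+U_t,\tag{13}$$
which implies $|\Delta_t|\le\psi+U_t$. It holds at $t_0$. Suppose it holds at $t$ and $\|\Delta_t\|\le2e$. At the updated entry,
$$\Delta_{t+1}-Z_{t+1}=(1-\alpha)(\Delta_t-Z_t)+\alpha(\mathcal TQ_t-Q^*).$$
Monotonicity gives
$$\mathcal T(Q^*-\psi)-\mathcal MU_t\le\mathcal TQ_t\le\mathcal T(Q^*+\psi)+\mathcal MU_t.\tag{14}$$
By Lemma 5, $|\mathcal TQ_t-Q^*|\le\psi-\zeta+\mathcal MU_t$. This proves (13) at $t+1$.

Apply the induction first with $U_{t_0}\equiv e$. It gives $\|\Delta_t\|\le5e/4$ at each step, so the indicator in $\xi_t$ always equals one. The induction then applies to every $U_{t_0}\ge|\Delta_{t_0}|$.

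Finally, let $s^\circ$ minimize $V_{Q^*+\psi}$. Then $\min V_{Q^*+\psi+U}\le\min V_{Q^*+\psi}+V_U(s^\circ)$. So the upper half of (14), and of the induction, holds for the anchored recursion. ∎

**Theorem 1 (Robust Q-Learning under Adaptive Exploration).** *Run (3) with step size (11), any initial table, and any admissible behavior rule. With probability at least $1-\delta$, for all $t\le T$,*
$$\|Q_t-Q^*\|\le\max\big\{2^{1-\lfloor t/\tau\rfloor}\|Q_0-Q^*\|,\ \varepsilon\big\},\tag{15}$$
*where*
$$\tau=\Big\lceil C\Lambda^2\Big(\frac{\Lambda\,t_{\rm ret}H^3h}{\varepsilon^2}+\kappa\,t_{\rm hit}\Big)\Big\rceil .$$

*Proof.* Use Lemma 6 and Lemma 4(a) with $\eta=1/4$. Since $H^3\le H/\alpha$, the value $\tau$ satisfies (8). Let $e_k=\max\{\|\Delta_{k\tau}\|,\varepsilon/2\}$, and apply (12) from $t_0=k\tau$ with $U_{t_0}\equiv e_k$.

This gives $\|\Delta_t\|\le2e_k$ for $t\ge k\tau$, and $\|\Delta_{(k+1)\tau}\|\le e_k/4+e_k/4$. Hence $e_k\le\max\{2^{-k}\|\Delta_0\|,\varepsilon/2\}$, which proves (15). ∎

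For $R=0$, ordinary Q-learning thus needs $\tilde O(t_{\rm ret}H^4/\varepsilon^2+t_{\rm hit})$ samples under any admissible rule, including epsilon-greedy. For $\gamma R$ bounded away from zero, the bound is $\tilde O(t_{\rm ret}H^3/\varepsilon^2+Ht_{\rm hit})$. Robustness moves one horizon factor from the statistical term to the exploration term.

### D. Acceleration and Certification by a Warm Start

In (15), reducing the initial error saves only a logarithm. The sign and location of the error can save much more.

**Theorem 2 (Acceleration).** *Consider the setting of Theorem 1.*

*(a) Suppose $Q_0\ge Q^*$ and each $P(\cdot|x)$ has at most $b$ support points. With probability at least $1-2\delta$, (15) holds with $\kappa t_{\rm hit}$ replaced by $t_{\rm hit}+bH^3t_{\rm ret}$ in $\tau$.*

*(b) Suppose $R=0$ and $\|\Delta_0\|\le q$, where $\varepsilon\le q\le\sqrt H$. Let $B=\{s:\max_a|\Delta_0(s,a)|>\varepsilon\}$. With probability at least $1-\delta$, $\|\Delta_t\|\le2\varepsilon$ whenever*
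$$C\Lambda^2\log^2(16q/\varepsilon)\Big(\frac{\Lambda\,t_{\rm ret}H^4}{\varepsilon^2}+t_B\Big)\le t\le T .$$

*Proof.* (a) Let $Q'_t$ follow (3) from $Q'_0=Q^*$ on the same trajectory. Lemma 6 with $t_0=0$ and $U\equiv0$ gives
$$\|Q'_t-Q^*\|\le\varepsilon/8\qquad(t\le T).\tag{16}$$
By monotonicity, $\Delta_t\ge-\varepsilon/8$. Only upper bounds on $\Delta_t$ are therefore needed in the proof of Theorem 1. These follow from the anchored part of Lemma 6 and from Lemma 4(b).

(b) Take $U_0=\varepsilon+q1_{B\times\mathcal A}$ and $\eta=\varepsilon/(2q)$. Since $H^3/\eta\le2H^4/\varepsilon^2$, subadditivity and Lemma 4(c) give $U_t\le3\varepsilon/2$ in the stated range. Now apply (12), noting that $e\le q\le\sqrt h$. ∎

By (4), the table $Q_\theta+q$ satisfies $Q_0\ge Q^*$ with probability at least $1-\delta_0$. In a maze, where $b$ is a small constant, this shift removes the factor $\kappa$. The same quantile also yields a stopping rule.

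**Corollary 1 (Certified Stopping).** *Run (3) with step size (11) from the two tables $Q_0^\pm=Q_\theta\pm q$ on one trajectory. The admissible behavior rule may use both tables. Stop when $\|Q_t^+-Q_t^-\|\le2\varepsilon$. With probability at least $1-\delta_0-3\delta$,*
$$Q_t^--\varepsilon/8\le Q^*\le Q_t^++\varepsilon/8\qquad\text{for all }t\le T,$$
*so the midpoint at stopping is $9\varepsilon/8$-accurate. On the same event, if $q\ge\varepsilon$, stopping occurs by time $\tau\lceil\log_2(4q/\varepsilon)\rceil$, provided this is at most $T$.*

*Proof.* Condition on the tasks, and assume the event in (4). Monotonicity gives $Q_t^-\le Q'_t\le Q_t^+$, and (16) gives the enclosure. Both runs start with error at most $2q$, so Theorem 1 bounds the stopping time. ∎

Neither the step size nor the stopping rule uses $P$, $t_{\rm ret}$ or $t_{\rm hit}$.

## IV. Analytical Case Studies

We now show that both terms of (2) are necessary. Define the settling time
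$$T_\varepsilon=\min\{u:\mathbb E\|\Delta_t\|^2\le\varepsilon^2\text{ for all }t\ge u\},$$
with $\min\emptyset=\infty$. If $Q_0\in[0,H]^{\mathcal X}$, the iterates stay in this box. Applying Theorem 1 on each window $[t-T,t]$, with accuracy $\varepsilon/2$ and $\delta=\varepsilon^2/(2H^2)$, then bounds $T_\varepsilon$ by (2). The upper and lower bounds therefore concern the same quantity.

In both theorems below, actions are chosen uniformly at random and $2\varepsilon\le q\le H$.

### A. The Statistical Term

**Theorem 3.** *Let $\beta\ge1/4$, $\varepsilon\le c$ and $m\ge2$. For every constant step size $\alpha\in(0,1]$, there is an instance with $t_{\rm ret}=2m$, $t_{\rm hit}\le2h$ and $\|\Delta_0\|\le q$ on which*
$$T_\varepsilon\ge c\,\frac{t_{\rm ret}H^3h}{\varepsilon^2}\log\frac q\varepsilon .$$

*Proof.* First take one state, $2m$ actions, $r\equiv0$ and $Q_0\equiv q$. The expected average entry of $Q_t$ is at least $q(1-\alpha/(2mH))^t$. Hence $T_\varepsilon\ge(mH/\alpha)\log(q/\varepsilon)$. It now suffices to give a second instance on which $T_\varepsilon<\infty$ forces
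$$\alpha\le C\varepsilon^2/(H^2h).\tag{17}$$

*The second instance.* Take states $\{0,1\}$, rewards $r(s,a)=s$, and $m$ identical actions that switch the state with probability $p=1/(2h)$. Then $t_{\rm ret}=2m$, $t_{\rm hit}=2h$, and $V^*(1)-V^*(0)=h/(1+\beta)$. Start from $Q_0=Q^*$.

The compact set $\{Q\in[0,H]^{\mathcal X}:V_Q(0)\le V_Q(1)\}$ is invariant. Indeed, targets at state $0$ are at most $V(1)$, and targets at state $1$ are at least $1+\gamma V(0)\ge V(0)$. Thus $\min V_t=V_t(0)$ at all times.

Suppose $T_\varepsilon<\infty$. The chain $(Q_t,S_t)$ is Feller, so a limit of its time-averaged laws is stationary. Under this law, $S$ is uniform and $\mathbb E_s\|\Delta\|^2\le2\varepsilon^2$, where $\mathbb E_s$ conditions on $S=s$.

*Fluctuations between actions.* Put $Y=Q(0,1)-Q(0,2)$. Let $\Gamma_a=\beta V(S')+\gamma RV(0)-Q(0,a)$ be the temporal difference at state $0$, where $S'$ is the next state. For a convex $C^1$ function $F$, stationarity gives
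$$\mathbb E_0[F(Y+\alpha\Gamma_1)+F(Y-\alpha\Gamma_2)-2F(Y)]=0.$$
Since $\Gamma_1-\Gamma_2=-Y$, convexity implies
$$\alpha\,\mathbb E_0[YF'(Y)]\ge\mathbb E_0\big[F(Y+\alpha\Gamma_1)-F(Y)-\alpha\Gamma_1F'(Y)\big].\tag{18}$$

For small $c$, the event $\|\Delta\|\le1/64$ has $\mathbb P_0$-probability at least $3/4$. Independently, $S'=1$ with probability $p$. When both occur, $\Gamma_1$ is within $1/32$ of $\beta(1-p)h/(1+\beta)$, so $\Gamma_1\in[h/32,h]$.

Taking $F(y)=y^2$ in (18) gives $\alpha h\le C\,\mathbb E_0Y^2\le C\varepsilon^2$. Thus $\omega:=\sqrt{\alpha h}\le C\varepsilon$, and in particular $\alpha h\le\omega/2$.

Next take $F'(0)=0$ and $F''=1_{[-\omega,\omega]}$, so that $|F'|\le\omega$. If $\mathbb P_0(|Y|\le\omega/2)\ge1/2$, then (18) gives $\alpha\omega\,\mathbb E_0|Y|\ge c\,p\,\alpha^2h^2$. Otherwise $\mathbb E_0|Y|\ge\omega/4$. In either case, for a universal $c_1>0$,
$$\mathbb E_0|Y|\ge2c_1\omega.\tag{19}$$

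*Accumulated overestimation.* Let $v(s)=V(s)-V^*(s)=\max_a\Delta(s,a)$ and $u_s=\mathbb E_sv(s)$. The value $v(s)$ is frozen while the agent is away from $s$. By stationarity, $\mathbb E_{1-s}v(s)$ therefore equals the mean of $v(s)$ just after an update that leaves $s$. One update changes it by at most $\alpha(h+2\|\Delta\|)$, so $|\mathbb E_{1-s}v(s)-u_s|\le2\omega^2$.

Every entry has zero mean drift, which means
$$\mathbb E_s\Delta(s,a)=\mathbb E_s[\beta(1-p)v(s)+\beta p\,v(1-s)+\gamma R\,v(0)].$$
Also, $v(0)\ge\frac12(\Delta(0,1)+\Delta(0,2)+|Y|)$ and $v(1)\ge\Delta(1,1)$. Together with (19), these give
$$u_0\ge(\gamma-\beta p)u_0+\beta p\,u_1+c_1\omega-2\omega^2,$$
$$u_1\ge(\beta p+\gamma R)u_0+(\gamma-\beta p-\gamma R)u_1-2\omega^2 .$$

Average the two inequalities with weights proportional to $\beta p+\gamma R$ and $\beta p$. The first weight is at least $1/2$, so the weighted mean $\bar u$ satisfies
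$$(1-\gamma)\bar u\ge c_1\omega/2-2\omega^2\ge c_1\omega/4$$
for small $c$. Since $\bar u\le\sqrt2\,\varepsilon$, we obtain (17). ∎

### B. The Exploration Term

Consider a circular corridor with an even number $m\ge4$ of cells, deterministic left and right moves, and $r\equiv1$. Here $Q^*\equiv H$, $t_{\rm ret}=2m$ and $t_{\rm hit}=m^2/4$.

**Theorem 4.** *In this maze, starting from $Q_0=Q^*-q$, every choice of step sizes in $[0,1]$, even a data-dependent one, has*
$$T_\varepsilon\ge\frac{t_{\rm hit}}4\max\Big\{1,\ (\kappa-1)\log\frac q{2\varepsilon}\Big\}.$$

*Proof.* Divide time into sweeps. A sweep ends when the agent first reaches the cell opposite the one where the sweep began. Put $\vartheta=1-1/\kappa$, so that $\beta\vartheta+\gamma R=\vartheta$.

Suppose every entry is at most $H-e$ at the start of a sweep, with $e\ge0$. The opposite cell is not updated during the sweep. Hence $\min V_t\le H-e$ and $\|\Delta_t\|\ge e$ throughout it. While all entries are at most $H-\vartheta e$, every target is at most
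$$H-\beta\vartheta e-\gamma Re=H-\vartheta e.$$
So all entries stay at most $H-\vartheta e$ through the end of the sweep. By induction, $\|\Delta_t\|\ge\vartheta^kq$ until sweep $k+1$ ends.

Take $k=\lfloor(\kappa-1)\log(q/2\varepsilon)\rfloor$. Then $\vartheta^kq\ge2\varepsilon$, because either $k=0$ or $\log(1/\vartheta)\le1/(\kappa-1)$.

The sweep lengths are independent exit times of simple random walk from $(-m/2,m/2)$. Each has mean $t_{\rm hit}$ and second moment at most $2t_{\rm hit}^2$. By the Paley–Zygmund inequality, $k+1$ sweeps last at least $(k+1)t_{\rm hit}/4$ steps with probability at least $9/32$. Hence $\mathbb E\|\Delta_t\|^2>\varepsilon^2$ for all $t\le(k+1)t_{\rm hit}/4$. ∎

For $m\ge H^3h/\varepsilon^2$, Theorem 2(a) shows that the same maze is learned from $Q^*+q$ in $\tilde O(t_{\rm hit})$ steps. Two predictions with the same error magnitude can therefore differ in running time by the factor $\kappa$, up to logarithms.

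**Remark 1 (The lower bounds concern the update rule).** Let $Q^\beta$ be the optimal table of the nominal MDP with discount $\beta$. Substitution into $\mathcal T$ verifies the standard identity $Q^*=Q^\beta+\gamma RH\min V_{Q^\beta}$. It therefore suffices to learn $Q^\beta$ to accuracy $\varepsilon/\kappa$ and add the constant at the end. Theorem 1, with $(\gamma,R)$ replaced by $(\beta,0)$, gives $\tilde O(t_{\rm ret}H^2h^2/\varepsilon^2+t_{\rm hit})$ samples. This divides both terms of (2) by $\kappa$.

**Remark 2 (The supremum in $t_{\rm ret}$ is needed).** Take a three-cell ring with $R=0$, $\gamma\ge1/2$, $r\equiv0$ and $Q_0\equiv1$. In phase $i$, the agent steps forward from $i$ to $i+1$. It then begins phase $i+1$ with probability $p\le1/2$, and otherwise steps back and repeats.

Under this one rule, all conditional mean return times are $O(1)$ and all hitting times are $O(1/p)$. Yet the smallest forward entry retains at least a fraction $\gamma$ of its value in each phase. Halving the error therefore takes $\Omega(H/p)$ steps for every step size. So Theorem 1 would be false if the two times were computed only for the rule actually used.

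## V. Conclusion

Up to logarithms, constant-step robust Q-learning has worst-case sample complexity $t_{\rm ret}H^3h/\varepsilon^2+\kappa t_{\rm hit}$, for small $\varepsilon$ and $\gamma(1-R)\ge1/4$. The upper bound holds for all $\gamma$ and $R$ and for every admissible history-dependent behavior. A conformal warm start certifies the stopping time, and in mazes it removes the factor $\kappa$ when used optimistically. We have not optimized the logarithmic factors, and the analysis is limited to tabular problems on a continuing trajectory.
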